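\documentclass{elsart}

\usepackage{amsmath}
\usepackage{amssymb}

\def \R{\mathbb{R}}
\def \bP{\mathbb{P}}
\def \E{\mathrm{E}}
\def \F{\mathcal{F}}
\def \K{\mathcal{K}}
\def \cA{\mathcal{A}}
\def \cP{\mathcal{P}}
\def \cT{\mathcal{T}}
\def \cM{\mathcal{M}}
\def \1{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\Box$\par}

\begin{document}

\begin{frontmatter}

\title{A Nonlinear Widder Theorem for Constrained Scalar-State Stochastic Control: Classification of Turnpikes under Bounded Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the long-horizon limits, or turnpikes, of a scalar-state linear stochastic control problem whose gain is confined to a closed convex set, for instance by the constraint $Hu\le d|x|$. The coefficients are constant and nondegenerate, and the state is kept positive. The objective is any terminal utility whose relative risk aversion lies in a fixed compact subinterval of $(0,\infty)$. We prove that the limits of the normalized marginal values correspond one-to-one, and homeomorphically, to the probability measures on that interval. The solutions given by state separation are the point masses. The measure is the value-weighted law of the long-run risk aversion, and a sequence of finite-horizon problems converges exactly when the corresponding laws do. Earlier representations of this kind rest on a linearization of the Bellman equation, whereas ours uses none. The same proof classifies the bounded ancient solutions of one-dimensional viscous conservation laws with uniformly convex flux. For a constrained market with a safe asset earning a nonnegative rate, we obtain a necessary and sufficient condition, within the same class of utilities, for convergence to the power-utility solution.
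\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the long-horizon behavior of a scalar linear stochastic system under control constraints. Such problems have explicit solutions when both the constraint and the objective are homogeneous. For quadratic costs and cone constraints, this was shown by Hu and Zhou \cite{HuZhou} and, on an infinite horizon, by Chen and Zhou \cite{ChenZhou}. Wu, Gao, Lu and Li \cite{Wu} introduced the wider class of constraints $Hu\le d|x|$. Their state separation theorem removes the state from the optimization, and under a boundedness condition their policy becomes a constant gain on each half-line as the horizon grows. They conclude by proposing non-quadratic objectives, motivated by portfolio management. Once the objective is not homogeneous, the state no longer separates. We ask which policies can then arise over long horizons, and how they are related to the separated ones.

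The portfolio literature gives two partial answers. Turnpike theorems provide conditions under which the optimal policy approaches that of a power utility, which in our model is a constant gain \cite{CK}. The usual hypothesis is regular variation of the marginal utility at infinity, or a stronger one; see Huberman and Ross \cite{HR}, Cox and Huang \cite{CH}, Dybvig et al.\ \cite{DRB}, Guasoni et al.\ \cite{GKRX} and, for cone constraints, Bian and Zheng \cite{BZ}. Without such a hypothesis, a limit is a solution of the Hamilton--Jacobi--Bellman (HJB) equation for all future times, that is, a forward utility. In the unconstrained case, duality turns this equation into the heat equation. Musiela and Zariphopoulou \cite{MZ} and Berrier et al.\ \cite{BRT} then use Widder's theorem \cite{Widder} to represent the solutions by measures. Nadtochiy and Tehranchi \cite{NT} extend this approach to factor models whose equation can be linearized. Under convex constraints, Liang and Zariphopoulou \cite{LZ} construct the homothetic solutions.

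A polyhedron of gains that is not a cone destroys the linearization in general, and we know of no description of all solutions in that case. The same obstacle occurs for viscous conservation laws. The bounded entire solutions of Burgers' equation are parametrized by probability measures through the Cole--Hopf transformation; see Gallay and Scheel \cite{GS} and the references there. We know of no corresponding theorem for a general convex flux. For the Fisher--KPP equation, Hamel and Nadirashvili \cite{HN} construct a large family of entire solutions indexed by measures.

Our results assume constant nondegenerate coefficients, a positive state, and relative risk aversion in a compact subinterval of $(0,\infty)$. The set of gains may be any closed convex set. There are three contributions.
\begin{itemize}
\item We classify all turnpikes (Theorem \ref{thm_main}). Under a natural change of probability, the risk aversion along the optimal path converges to a random limit. The law of this limit determines the turnpike, and every law occurs. Finite-horizon problems converge if and only if the corresponding laws converge.
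\item We extend the parametrization known for Burgers' equation to every uniformly convex $C^{1,1}$ flux (Theorem \ref{thm_law}).
\item In a market with a safe asset earning a nonnegative rate, we show that the normalized marginal value converges to that of the power $q$ if and only if $\log U'(x)/\log x\to q-1$ as $x\to\infty$. We also construct one utility that has every turnpike as a subsequential limit (Theorem \ref{thm_fixed}).
\end{itemize}

The main difficulty is to show that the law determines the turnpike. We use Bagemihl's theorem on ambiguous boundary points \cite{Bagemihl}, which replaces the boundary theory of a linear equation by a fact of plane topology. Several other tools are also borrowed. The change of probability is the myopic probability of \cite{GKRX}, and the finite-horizon verification is the usual duality argument. Our uniform estimate is a probabilistic form of Oleinik's inequality \cite{Oleinik}, similar to the variance decay in stochastic localization \cite{Eldan}. Reducing a constrained HJB equation to a quasilinear equation for risk aversion or risk tolerance is standard; see Miao and Bai \cite{MB} for a recent use under interval constraints.

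Section \ref{se_form} states the finite- and infinite-horizon problems, and Sections \ref{se_finite} and \ref{se_inf} solve them. Section \ref{se_app} treats portfolio selection with a fixed utility. Section \ref{se_ex} gives examples, and Section \ref{se_con} discusses what remains open.

\textit{Notation}. The symbol $\top$ denotes transposition. Primes, and subscripts $t,x,y$, denote derivatives. We write $\cM(J)$ for the probability measures on a compact interval $J$, with the weak topology, and $\|\cdot\|_2$ for the mean-square norm. The letter $L$ denotes a constant that may change from line to line. It depends only on the model and on $J$, and never on the horizon or the utility.

\section{Problem Formulation}\label{se_form}

\subsection{Problem Formulation with Finite Time Horizon}

Let $W$ be the canonical $m$-dimensional Brownian motion under Wiener measure $\bP$, with filtration $\{\F_t\}$. We take the time-invariant system of \cite{Wu},
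\begin{align}
dx(t)=\big(Ax(t)+B^\top u(t)\big)dt+\big(x(t)C+D^\top u(t)\big)^\top dW(t),\qquad x(0)=1, \label{def_x}
\end{align}
where $A\in\R$, $B\in\R^n$, $C\in\R^m$ and $D\in\R^{n\times m}$. Fix a nonempty closed convex set $\K\subset\R^n$. A control is admissible if $u(t)=x(t)K(t)$, where the gain $K(\cdot)$ is progressively measurable, takes values in $\K$, and is almost surely square integrable on bounded intervals. The state is then positive. For $\K=\{K:HK\le d\}$, the constraint reads $Hu\le d|x|$. Put
\begin{align*}
\sigma(K)=C+D^\top K .
\end{align*}

\begin{assumption}\label{as_model}
$DD^\top\succ0$, and no gain with $\sigma(K)=0$ maximizes $B^\top K$ over $\K$.
\end{assumption}

The second condition excludes only the trivial case in which the largest drift is available without noise. The finite-horizon problem is
\begin{align*}
(\cP^T_U)\qquad \max_{u(\cdot)\ \mathrm{admissible}}\ \E\big[U(x(T))\big].
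\end{align*}
Fix a compact interval $J=[p_-,p_+]\subset(-\infty,1)$.

\begin{assumption}\label{as_U}
$U\in C^1(0,\infty)$, $U'>0$, and $\varphi(y)=\log\big(e^yU'(e^y)\big)$ is Lipschitz with $\varphi'\in J$ almost everywhere.
\end{assumption}

Equivalently, the relative risk aversion $-xU''/U'$ lies in $[1-p_+,1-p_-]$. No behavior at zero or infinity is prescribed beyond this. For a suitable $J$, the class contains a power or logarithmic utility penalized by a lower partial moment $(\lambda-x)_+^j$ of order $j\ge2$. It does not contain a pure partial moment or a quadratic cost.

\subsection{Problem Formulation with Infinite Time Horizon}

Let $V(t,x)$ be the value function of $(\cP_U^T)$. Its normalized logarithmic marginal value is
\begin{align}
h^{T,U}(t,y)=\log\frac{e^yV_x(t,e^y)}{V_x(0,1)}. \label{def_h}
\end{align}
Theorem \ref{thm_finite} shows that this function is well defined and determines the optimal feedback.

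A \emph{turnpike} is a locally uniform limit on $[0,\infty)\times\R$ of functions $h^{T_n,U_n}$, where $T_n\to\infty$ and each $U_n$ satisfies Assumption \ref{as_U}. Let $\cT(J)$ be the set of turnpikes, with the locally uniform topology. The infinite-horizon problem is
\begin{align*}
(\cP^\infty)\qquad \text{find $\cT(J)$, and decide which turnpike a sequence $(T_n,U_n)$ selects.}
\end{align*}

\section{Solution Procedure for Problem $(\cP_U^T)$}\label{se_finite}

\subsection{Separated Solutions and the Reduced Equation}

As in \cite{Wu}, the gains come from quadratic programs that can be solved off-line. For $p<1$, let $K_p$ be the unique maximizer in
\begin{align}
g(p)=\max_{K\in\K}\Big\{A+B^\top K-\frac{1-p}{2}|\sigma(K)|^2\Big\}. \label{def_g}
\end{align}
Set $\sigma_p=\sigma(K_p)$, $\nu(p)=|\sigma_p|^2$, $\Lambda(p)=pg(p)$ and $\theta=D^\top(DD^\top)^{-1}B$.

\begin{lemma}\label{lem_static}
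Under Assumption \ref{as_model}, the map $p\mapsto K_p$ is Lipschitz on $J$, and
\begin{align}
&\big(\theta-(1-p)\sigma_p\big)^\top\big(\sigma(K)-\sigma_p\big)\le0\qquad\text{for all }K\in\K, \label{proj}\\
&\Lambda'(p)=A+B^\top K_p+\big(p-\tfrac12\big)\nu(p). \label{Lprime}
\end{align}
Moreover, there is $\kappa>0$ such that, on $J$,
\begin{align}
\nu\text{ and }\Lambda'\text{ are Lipschitz},\qquad g'=\nu/2,\qquad \nu\ge\kappa,\qquad \Lambda''\ge\kappa\ \text{a.e.} \label{struct}
\end{align}
\end{lemma}

\begin{proof}
Write $\gamma=1-p$. Since $B^\top K=\theta^\top(\sigma(K)-C)$, the vector $\sigma_p$ is the projection of $\theta/\gamma$ onto the closed convex set $\sigma(\K)$. This gives (\ref{proj}) and the Lipschitz property. If $\sigma_p=0$, then (\ref{proj}) says that $K_p$ maximizes $B^\top K$, which is excluded. Hence $\nu>0$. The envelope theorem gives $g'=\nu/2$ and (\ref{Lprime}).

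Let $\dot\sigma$ be the derivative of $p\mapsto\sigma_p$ at a point where it exists. By (\ref{proj}), $(\theta-\gamma\sigma_p)^\top\dot\sigma=0$. Projections are firmly nonexpansive, so
\begin{align*}
|\dot\sigma|^2\le\theta^\top\dot\sigma/\gamma^2=\sigma_p^\top\dot\sigma/\gamma .
\end{align*}
By the Cauchy--Schwarz inequality, $0\le\sigma_p^\top\dot\sigma\le\nu/\gamma$. Therefore $\Lambda''=\nu+p\,\sigma_p^\top\dot\sigma$ lies between $\nu$ and $\nu/\gamma$.
\end{proof}

The HJB equation of $(\cP^T_U)$ is $V_t+xV_x\,g(1+xV_{xx}/V_x)=0$. Formally, $h=\log(xV_x)$, as a function of $t$ and $y=\log x$, satisfies
\begin{align}
h_t+\tfrac12\nu(h_y)h_{yy}+\Lambda(h_y)=0. \label{pde}
\end{align}
A \emph{solution with horizon} $T\in(0,\infty]$ is a function $h\in C^{1,2}([0,T)\times\R)$ that satisfies (\ref{pde}) and $h_y\in J$, and is continuous up to $t=T$ when $T<\infty$. It is \emph{normalized} if $h(0,0)=0$. The \emph{separated solutions} are $qy-\Lambda(q)t$ with $q\in J$. They belong to the power utilities and the constant gains $K_q$.

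Given a solution, write
\begin{align*}
a=\tfrac12\nu(h_y),\qquad b=\Lambda'(h_y),\qquad \cA=\partial_t+b\,\partial_y+a\,\partial_{yy},
\end{align*}
and put $\Gamma=g(h_y)$ and $r=\Gamma_y=ah_{yy}$.

\begin{lemma}\label{lem_pde}
Assume (\ref{struct}). Let $T<\infty$, and let $\varphi$ be Lipschitz with $\varphi'\in J$. There is a unique solution with $h(T,\cdot)=\varphi$. It is convex in $y$ if $\varphi$ is convex, and it depends continuously on $\varphi$ in the locally uniform topology.

For each $\varepsilon>0$, the functions $h_t,h_y,h_{yy},\Gamma_t,r,r_y$ are bounded and H\"older continuous on $\{t\le T-\varepsilon\}$, uniformly in $T$ and $\varphi$. The weak derivatives $r_t$ and $r_{yy}$ are locally integrable to every power there, and
\begin{align}
\cA\Gamma=0,\qquad \cA r=-b_yr-a_yr_y\quad\text{a.e.} \label{eq_r}
\end{align}
\end{lemma}

\begin{proof}
Write (\ref{pde}) as $h_t+\Gamma_y+\Lambda(h_y)=0$ and integrate over a $y$-interval of length $|t-s|^{1/2}$. This shows that every solution satisfies
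\begin{align}
|h(t,y)-h(s,y)|\le L\big(|t-s|^{1/2}+|t-s|\big). \label{modulus}
\end{align}

For existence, extend $\nu$ and $\Lambda'$ by constants outside $J$, and mollify $\nu$, $\Lambda$ and $\varphi$. The equation for $p=h_y$,
\begin{align*}
p_t+\big(\tfrac12\nu(p)p_y\big)_y+\Lambda'(p)p_y=0,
\end{align*}
then has a bounded smooth solution \cite[Ch.~V]{LSU}, from which $h$ is recovered by integration. The maximum principle gives $p\in J$, and also $p_y\ge0$ when $\varphi$ is convex.

We apply three interior estimates \cite[Chs.~III--IV]{LSU}, none of which depends on the mollification. The De Giorgi--Nash estimate bounds a H\"older norm of $p$, and hence of $a$ and $b$. Multiplying the equation for $p$ by $\nu(p)/2$ gives $\cA\Gamma=0$, so Schauder's estimate bounds H\"older norms of $\Gamma_t$, $r$ and $r_y$. These also control $h_{yy}=r/a$ and $h_t$. Differentiating $\cA\Gamma=0$ gives the second equation in (\ref{eq_r}). Its right-hand side is now bounded, so the parabolic Sobolev estimate controls $r_t$ and $r_{yy}$. A subsequential limit is a solution with the stated bounds, and it attains $\varphi$ by (\ref{modulus}).

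Let $\tilde h$ be another solution with the same terminal value. Since $h_{yy}$ is bounded on $\{t\le T-\varepsilon\}$, the bounded function $\tilde h-h$ solves a linear parabolic equation there, with bounded coefficients and no zero-order term. The maximum principle and (\ref{modulus}) give $|\tilde h-h|\le L\sqrt\varepsilon$ for small $\varepsilon$. Hence $\tilde h=h$. Continuous dependence follows from compactness and uniqueness.
\end{proof}

In particular, locally uniform convergence of solutions implies that of $h_y$ and $h_{yy}$ away from the terminal time.

\subsection{Solution of Problem $(\cP^T_U)$}

Let $h$ be a solution, and let $X=e^{Y}$ be the state under the feedback gain $K_{\pi(t)}$, where
\begin{align*}
\pi(t)=h_y(t,Y(t)).
\end{align*}
This gain is bounded, and it is Lipschitz in $Y$ away from $t=T$. Hence $X$ exists as a unique strong solution, up to time $T$ when $T$ is finite.

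Put $N(t)=\exp\{h(t,Y(t))-h(0,0)\}$. It\^o's formula and (\ref{pde}) give $dN=N\pi\sigma_\pi^\top dW$, so $N$ is a martingale. Let $\bP_h$ be the probability with density $N(t)$ on $\F_t$, and let $\E_h$ be its expectation. For $T=\infty$, these densities define $\bP_h$ on the whole canonical space. By Girsanov's theorem and (\ref{Lprime}),
\begin{align}
dY(t)=\Lambda'(\pi(t))\,dt+\sqrt{\nu(\pi(t))}\,d\beta(t),\qquad Y(0)=0, \label{sde}
\end{align}
where $\beta$ is a scalar $\bP_h$-Brownian motion.

\begin{theorem}\label{thm_finite}
Under Assumptions \ref{as_model} and \ref{as_U}, let $h$ be the solution with $h(T,\cdot)=\varphi$. The unique optimal control of $(\cP_U^T)$ is
\begin{align*}
u^*(t)=x(t)\,K_{h_y(t,\log x(t))},
\end{align*}
and $h^{T,U}=h-h(0,0)$. For every admissible state $x(\cdot)$, the ratio $x/X$ is a $\bP_h$-supermartingale.
\end{theorem}

\begin{proof}
The process $W^h=W-\int\pi\sigma_\pi\,dt$ is a $\bP_h$-Brownian motion. If $x$ has gain $K$, then
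\begin{align*}
\frac{d(x/X)}{x/X}=\big(\theta-(1-\pi)\sigma_\pi\big)^\top\big(\sigma(K)-\sigma_\pi\big)dt+\big(\sigma(K)-\sigma_\pi\big)^\top dW^h .
\end{align*}
By (\ref{proj}), $x/X$ is a positive supermartingale. The variable $U(X(T))$ is integrable because the gain of $X$ is bounded. Since $X(T)U'(X(T))=e^{h(0,0)}N(T)$, concavity gives
\begin{align*}
\E\big[U(x(T))-U(X(T))\big]\le e^{h(0,0)}\big(\E_h[x(T)/X(T)]-1\big)\le0 .
\end{align*}
By strict concavity, equality forces $x(T)=X(T)$. The supermartingale $x/X$ is then constant, so $K=K_\pi$.

The same computation for two initial states at time $t$ gives
\begin{align*}
V(t,\tilde x)\le V(t,x)+x^{-1}e^{h(t,\log x)}(\tilde x-x).
\end{align*}
This supergradient is continuous in $x$, so it equals $V_x$.
\end{proof}

Every solution, restricted to a finite horizon $T$, belongs to the utility with $U'(x)=x^{-1}e^{h(T,\log x)}$. The supermartingale property therefore holds for all solutions. It gives the following way of comparing two of them. Objects attached to $h^i$ carry the index $i$.

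\begin{lemma}\label{lem_two}
Under Assumption \ref{as_model}, let $h^1,h^2$ be normalized solutions with the same horizon. Put
\begin{align*}
\Delta=h^2-h^1,\qquad R=\frac{X^2}{X^1},\qquad S=\frac{N^2X^1}{N^1X^2}.
\end{align*}
Then $R$ and $S$ are positive $\bP_1$-supermartingales starting at $1$, and $RS$ is the density process of $\bP_2$ with respect to $\bP_1$. Moreover,
\begin{align}
\Delta(t,Y^i(t))=\log S(t)+\gamma_i(t)\log R(t),\qquad i=1,2, \label{two}
\end{align}
where $1-\gamma_i(t)$ is the average of $h^{3-i}_y(t,\cdot)$ between $Y^1(t)$ and $Y^2(t)$. In particular, $0<1-p_+\le\gamma_i\le1-p_-$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm_finite}, $R$ is a $\bP_1$-supermartingale and $1/R$ is a $\bP_2$-supermartingale. Multiplying the latter by the density $N^2/N^1$ gives the claim for $S$. Finally,
\begin{align*}
\log S=\big[h^2(t,Y^2)-Y^2\big]-\big[h^1(t,Y^1)-Y^1\big].
\end{align*}
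Adding and subtracting $h^2(t,Y^1)$, or $h^1(t,Y^2)$, gives (\ref{two}).
\end{proof}

\subsection{An Estimate Uniform in the Utility}

The next lemma shows that under $\bP_h$ the optimal gain is nearly constant in time away from both ends of the horizon, whatever the utility. The constant may be random. The lemma uses only (\ref{struct}) and the diffusion (\ref{sde}).

\begin{lemma}\label{lem_est}
Assume (\ref{struct}), and let $h$ be a solution with horizon $T\le\infty$.
\begin{itemize}
\item[(i)] The process $g(\pi(t))$ is a $\bP_h$-martingale, and
\begin{align}
\E_h\big(\pi(t)-\pi(s)\big)^2\le L\Big(\frac1s+\frac1{T-t}\Big),\qquad 0<s\le t<T. \label{key}
\end{align}
\item[(ii)] Suppose that $h$ is convex in $y$. For $0<s\le t\le T-1$,
\begin{align}
\E_h\big(\pi(t)-\pi(s)\big)^2\le L/s,\qquad \E_h\,h_{yy}(s,Y(s))\le L/s . \label{key2}
\end{align}
If also $h_{yy}(0,0)=0$, then $h_y$ is constant.
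\item[(iii)] If $T=\infty$, then $h$ is convex in $y$. Under $\bP_h$, the limit $\pi(\infty)$ exists almost surely and $\|\pi(\infty)-\pi(s)\|_2^2\le L/s$. Almost surely, as $t\to\infty$,
\begin{align}
&Y(t)/t\to\Lambda'(\pi(\infty)),\qquad h_{yy}(t,Y(t))\to0, \label{slope}\\
&\sup_{|y-Y(t)|\le\ell}|h_y(t,y)-\pi(\infty)|\to0\qquad\text{for every }\ell>0 . \label{flat}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
The operator $\cA$ is the space-time generator of (\ref{sde}), so $\cA\Gamma=0$ gives the martingale property. By (\ref{struct}), there is $k_0>0$ such that $b_yr\ge2k_0r^2$ and $|a_y|\le L|r|$ almost everywhere. Put $\rho=(1-e^{-Mr})/M$. For a sufficiently large fixed $M$, (\ref{eq_r}) gives
\begin{align*}
\cA\rho=e^{-Mr}\big(-b_yr-a_yr_y-Mar_y^2\big)\le-k_0e^{-Mr}r^2 .
\end{align*}
On $\{t\le T-\varepsilon\}$ the function $r$ is bounded. There $\rho$, $r$ and $h_{yy}$ have the same sign and comparable size, and $\cA\rho\le-k\rho^2$ for some $k=k(\varepsilon)>0$.

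Apply It\^o's formula for Sobolev functions \cite[Sec.~2.10]{Krylov}. It shows that $\rho(t,Y(t))$ is a supermartingale, and that $f(t)=\E_h\rho(t,Y(t))$ is absolutely continuous with
\begin{align}
f'(t)\le-k\,\E_h\rho(t,Y(t))^2\le-kf(t)^2 . \label{ric}
\end{align}
Take $\varepsilon=1$. Integrate $(1/f)'\ge k$ over $[0,t]$ if $f(t)>0$, and over $[t,T-1]$ if $f(t)<0$. This yields
\begin{align}
-\frac1{k(T-1-t)}\le f(t)\le\frac1{kt}. \label{fbound}
\end{align}
Since $g'\ge\kappa/2$, It\^o's isometry and (\ref{ric}) give, for $s\le t\le T-1$,
\begin{align*}
\E_h\big(\pi(t)-\pi(s)\big)^2\le L\,\E_h\int_s^t r(\tau,Y(\tau))^2d\tau\le L\big(f(s)-f(t)\big).
\end{align*}
This proves (\ref{key}) when $T-t\ge2$. Otherwise (\ref{key}) is trivial, because $J$ is bounded.

If $h$ is convex, then $\rho\ge0$, and (\ref{key2}) follows. If moreover $f(0)=0$, then (\ref{ric}), for every $\varepsilon$, gives $f=0$ on $[0,T)$. The law of $Y(t)$ has full support for $t>0$, so $r\equiv0$. Now $\cA\Gamma=0$ shows that $\Gamma$, and hence $h_y$, is constant.

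Let $T=\infty$. Applying (\ref{fbound}) on arbitrarily long horizons gives $h_{yy}(0,0)\ge0$, and by translation $h_{yy}\ge0$ everywhere. The bounded martingale $g(\pi(t))$ converges, and (\ref{key2}) gives the mean-square bound. The first limit in (\ref{slope}) follows from (\ref{sde}). The second holds because $\rho(t,Y(t))$ is a nonnegative supermartingale whose mean tends to zero.

Finally, fix a path on which (\ref{slope}) holds. The translates
\begin{align*}
h(t+\cdot\,,Y(t)+\cdot\,)-h(t,Y(t))
\end{align*}
form a precompact family of solutions, by Lemma \ref{lem_pde}. Every limit as $t\to\infty$ is convex and has zero second derivative in $y$ at the origin. By (ii) it has constant slope, which proves (\ref{flat}).
\end{proof}

For $T<\infty$, let $\hat\pi\in J$ be the point for which $\Lambda'(\hat\pi)$ is closest to the realized growth rate $Y(T)/T$. Compare $\pi(t)$ with $\pi(T/2)$ by (\ref{key}) and integrate (\ref{sde}). Under $\bP_h$ this gives $\|Y(T)/T-\Lambda'(\pi(T/2))\|_2\le LT^{-1/2}$, and hence
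\begin{align}
\big\|Y(T)/T-\Lambda'(\hat\pi)\big\|_2\le \frac{L}{\sqrt T},\qquad
\|\pi(t)-\hat\pi\|_2\le \frac{L}{\sqrt t}+\frac{L}{\sqrt{T-t}}. \label{hat}
\end{align}

\section{Solution for Problem $(\cP^\infty)$}\label{se_inf}

By Lemma \ref{lem_pde}, every turnpike is a normalized solution with infinite horizon. Conversely, by Theorem \ref{thm_finite}, each restriction of such a solution to a finite horizon has the form $h^{T,U}$. Thus $\cT(J)$ is exactly the set of normalized solutions with infinite horizon. By Lemma \ref{lem_pde}, it is compact.

The \emph{spectrum} $\mu_h$ of a turnpike $h$ is the law of $\pi(\infty)$ under $\bP_h$. The spectrum $\mu(T,U)$ of a finite-horizon problem is the law of $\hat\pi$ under $\bP_h$, where $h=h^{T,U}$. It is thus a transform of the law of the optimal growth rate, with scenarios weighted by $X(T)U'(X(T))$. Our main result is the following.

\begin{theorem}\label{thm_main}
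Let Assumption \ref{as_model} hold, and let $J\subset(-\infty,1)$ be a compact interval.
\begin{itemize}
\item[(i)] The map $h\mapsto\mu_h$ is a homeomorphism from $\cT(J)$ onto $\cM(J)$. The point mass at $q$ corresponds to the separated solution $qy-\Lambda(q)t$. The initial gain of the turnpike with spectrum $\mu$ is $K_p$, where $p$ is determined by
\begin{align}
g(p)=\int_J g\,d\mu . \label{initial}
\end{align}
\item[(ii)] Let $T_n\to\infty$, and let each $U_n$ satisfy Assumption \ref{as_U}. Then $h^{T_n,U_n}$ converges locally uniformly if and only if $\mu(T_n,U_n)$ converges weakly. In that case the limit $h$ is the turnpike with the limiting spectrum, and the optimal feedback gains converge locally uniformly to $K_{h_y}$.
\end{itemize}
\end{theorem}

The proof uses three lemmas, on continuity, existence and boundary values. All three require only (\ref{struct}). In that generality, $\cT(J)$ means the set of normalized solutions with infinite horizon, and $\bP_h$ means the law of (\ref{sde}).

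\begin{lemma}\label{lem_cont}
Let $h^n$ be solutions with horizons $T_n\le\infty$, where $T_n\to\infty$. Suppose that $h^n\to h\in\cT(J)$ locally uniformly. Let $\xi_n$ be $J$-valued random variables such that
\begin{align*}
\limsup_n\E_n\big(\xi_n-\pi^n(t)\big)^2\le L/t\qquad\text{for every }t>0 .
\end{align*}
Then the law of $\xi_n$ under $\bP_n$ converges to $\mu_h$. In particular, $h\mapsto\mu_h$ is continuous.
\end{lemma}

\begin{proof}
On a fixed interval $[0,t]$, the coefficients of (\ref{sde}) are uniformly bounded and uniformly Lipschitz in $y$, and they converge locally uniformly. Hence $\pi^n(t)\to\pi(t)$ in law. For a $1$-Lipschitz function $\phi$, the hypothesis and Lemma \ref{lem_est}(iii) give
\begin{align*}
\limsup_n\Big|\E_n\phi(\xi_n)-\int\phi\,d\mu_h\Big|\le Lt^{-1/2}.
\end{align*}
Let $t\to\infty$. For the last assertion, take $\xi_n=\pi^n(\infty)$.
\end{proof}

\begin{lemma}\label{lem_onto}
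Every $\mu\in\cM(J)$ is the spectrum of some $h\in\cT(J)$.
\end{lemma}

\begin{proof}
The set of spectra is compact, by Lemma \ref{lem_cont}. It therefore suffices to treat $\mu=\sum_{i=1}^lw_i\delta_{q_i}$, with distinct points $q_i$ and weights $w_i>0$.

For a nonempty $\Sigma\subset\{q_1,\dots,q_l\}$, let $\mathcal D_\Sigma$ be the set of convex piecewise linear functions with slopes in $\Sigma$. This set is invariant under translations, and it is compact modulo constants. We claim that for each $\varepsilon>0$ there is $\eta>0$ with the following property. For every solution with horizon $T\ge1$ and terminal value in $\mathcal D_\Sigma$, and every $y$,
\begin{align*}
h_{yy}(T-1,y)\le\eta\quad\Longrightarrow\quad \mathrm{dist}\big(h_y(T-1,y),\Sigma\big)<\varepsilon .
\end{align*}
Otherwise, translation and compactness would produce a solution with horizon $1$ and terminal value in $\mathcal D_\Sigma$ such that $h_{yy}(0,0)=0$ and $h_y(0,0)\notin\Sigma$. By Lemma \ref{lem_est}(ii), its slope would be constant. This contradicts its terminal value.

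The claim, (\ref{key2}) and Markov's inequality give
\begin{align}
\bP_h\big(\mathrm{dist}(\pi(T-1),\Sigma)\ge\varepsilon\big)\le\frac{L}{\eta(T-1)} . \label{conc}
\end{align}

Choose continuous functions $\phi_i\ge0$ on $J$ with $\sum_i\phi_i=1$ and $\phi_i(q_i)=1$. For $\lambda$ in the unit simplex of $\R^l$, let $h^\lambda$ be the solution with horizon $T$ and terminal value
\begin{align*}
\max_i\,(\log\lambda_i+q_iy).
\end{align*}
Put $\Psi_i(\lambda)=\E_{h^\lambda}\phi_i(\pi(T-1))$. The terminal value depends continuously on $\lambda$, also on the boundary of the simplex. By Lemma \ref{lem_pde} and the stability of (\ref{sde}), each $\Psi_i$ is continuous.

By (\ref{conc}), for all large $T$ we have $\Psi_i(\lambda)<w_i$ whenever $\lambda_i=0$. Also $\sum_i\Psi_i=\sum_iw_i=1$. Hence each $\lambda$ lies in one of the closed sets $\{\Psi_i\ge w_i\}$ for an index $i$ with $\lambda_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, closed sets with this covering property have a common point $\lambda(T)$. At this point $\Psi_i=w_i$ for all $i$.

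Together with (\ref{conc}), this shows that the law of $\pi(T-1)$ for $h^{\lambda(T)}$ converges to $\mu$ as $T\to\infty$. Along a subsequence, the normalized solutions converge to some $h\in\cT(J)$. By (\ref{key2}), Lemma \ref{lem_cont} applies with $\xi=\pi(T-1)$. Hence $\mu_h=\mu$.
\end{proof}

We use Bagemihl's theorem \cite{Bagemihl} in the following form. Let $F$ be an arbitrary bounded real function on the open upper half-plane. Call a point of the real axis \emph{ambiguous} if it is the endpoint of two simple arcs in the half-plane along which $F$ has different limits. Then there are at most countably many ambiguous points.

\begin{lemma}\label{lem_bdry}
Let $h^1,h^2\in\cT(J)$ have the same spectrum $\mu$, and let $\Delta$ be continuous on $[0,\infty)\times\R$. Suppose that
\begin{align*}
\Delta_i=\lim_{t\to\infty}\Delta(t,Y^i(t))\in[-\infty,\infty]
\end{align*}
exists $\bP_i$-almost surely for $i=1,2$. Then there is one Borel function $\psi:J\to[-\infty,\infty]$ such that $\Delta_i=\psi(\pi^i(\infty))$ $\bP_i$-almost surely for both $i$.
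\end{lemma}

\begin{proof}
Couple $\bP_1$ and $\bP_2$ so that $\pi^1(\infty)=\pi^2(\infty)$ and the two paths are conditionally independent given this common value $q$. It suffices to prove that $\Delta_1=\Delta_2$ almost surely, since two independent random variables that are equal must be constant.

\emph{The continuous part of $\mu$.} Define $F(\xi,v)=\arctan\Delta(1/v,\xi/v)$ for $v>0$. The curves $t\mapsto(Y^i(t)/t,1/t)$, $t\ge1$, are simple arcs. By (\ref{slope}), both end at $(\Lambda'(q),0)$. If $\Delta_1\ne\Delta_2$, this point is ambiguous for $F$. Since $\Lambda'$ is injective, $q$ then lies in a fixed countable set, which is null for the continuous part of $\mu$.

\emph{The atoms of $\mu$.} Fix an atom $q$ and put $\Omega_i=\{\pi^i(\infty)=q\}$. Given $q$, the coupling is $\bP_1\otimes\bP_2$ conditioned on $\Omega_1\times\Omega_2$. We show that the paths meet at arbitrarily large times, which forces $\Delta_1=\Delta_2$.

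Drop the index $i$. Write $\Gamma(t)=g(\pi(t))$ and $z(t)=\bP_h(\Omega\mid\F_t)$. Since $\Gamma(\cdot)$ is a bounded martingale,
\begin{align*}
z(t)\big(g(q)-\Gamma(t)\big)=\E_h\big[(\1_\Omega-z(t))(\Gamma(\infty)-\Gamma(t))\,\big|\,\F_t\big].
\end{align*}
Take absolute values and expectations. Lemma \ref{lem_est}(iii) and the convergence $z(t)\to\1_\Omega$ give
\begin{align*}
\E_h\big[\1_\Omega|\pi(t)-q|\big]\le L\,\|\1_\Omega-z(t)\|_2\;t^{-1/2}=o(t^{-1/2}).
\end{align*}
Hence $\int_0^t(\Lambda'(\pi)-\Lambda'(q))\,ds=o(\sqrt t)$ in probability on $\Omega$. The same holds for the martingale $\int_0^t(\sqrt{\nu(\pi)}-\sqrt{\nu(q)})\,d\beta$, whose quadratic variation is $o(t)$ on $\Omega$. Therefore, in probability on $\Omega_1\times\Omega_2$,
\begin{align*}
\frac{Y^1(t)-Y^2(t)}{\sqrt t}-\sqrt{\nu(q)}\,\frac{\beta^1(t)-\beta^2(t)}{\sqrt t}\longrightarrow0 .
\end{align*}
Choose $t_n\to\infty$ along which this convergence is almost sure. Under $\bP_1\otimes\bP_2$ the Brownian motions are independent. By Kolmogorov's zero-one law, $(\beta^1(t_n)-\beta^2(t_n))/\sqrt{t_n}$ has upper limit $+\infty$ and lower limit $-\infty$ almost surely. Thus $Y^1-Y^2$ changes sign at arbitrarily large times, almost surely on $\Omega_1\times\Omega_2$.
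\end{proof}

\par\noindent\textit{Proof of Theorem \ref{thm_main}.}
We first prove injectivity. Let $h^1,h^2\in\cT(J)$ have the same spectrum $\mu$. We use the notation of Lemma \ref{lem_two}, in which both states are driven by the same $W$.

\emph{Step 1: $\Delta$ has a limit along each optimal path.} Under $\bP_1$, the supermartingales $R$ and $S$ have finite limits $R_\infty,S_\infty\ge0$. If $R_\infty S_\infty=0$, then (\ref{two}) gives $\Delta(t,Y^1(t))\to-\infty$.

On the event $\{R_\infty S_\infty>0\}$, the density process has a positive finite limit, so $\bP_1$ and $\bP_2$ have the same null sets there. Thus (\ref{slope}) and (\ref{flat}) hold on this event for both solutions. The difference $Y^2-Y^1=\log R$ is bounded. Hence (\ref{slope}) gives $\pi^1(\infty)=\pi^2(\infty)=:\Pi$, and (\ref{flat}) gives $\gamma_1(t)\to1-\Pi$. By (\ref{two}),
\begin{align}
\Delta_1=\log S_\infty+(1-\Pi)\log R_\infty\qquad\text{on }\{R_\infty S_\infty>0\}. \label{lim}
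\end{align}
So $\Delta_1$ exists in $[-\infty,\infty)$ $\bP_1$-almost surely. By symmetry, $\Delta_2$ exists in $(-\infty,\infty]$ $\bP_2$-almost surely.

\emph{Step 2: the two probabilities are equivalent.} Lemma \ref{lem_bdry} gives one function $\psi$ representing both limits. By Step 1, $\psi$ is finite $\mu$-almost everywhere. Hence $R_\infty S_\infty>0$ $\bP_1$-almost surely, so $\bP_1\ll\bP_2$. By symmetry the probabilities are equivalent, and $d\bP_2/d\bP_1=R_\infty S_\infty$. Since $\Pi$ has law $\mu$ under both, we obtain from this and (\ref{lim}) that
\begin{align*}
\E_1[R_\infty S_\infty\mid\Pi]=1,\qquad S_\infty=e^{\psi(\Pi)}R_\infty^{\,\Pi-1}.
\end{align*}

\emph{Step 3: the two solutions agree.} Given $\Pi$, the variable $S_\infty$ is a strictly decreasing function of $R_\infty$. Put $\bar R=\E_1[R_\infty\mid\Pi]$ and $\bar S=\E_1[S_\infty\mid\Pi]$. Chebyshev's correlation inequality gives
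\begin{align*}
1=\E_1[R_\infty S_\infty\mid\Pi]\le\bar R\,\bar S,
\end{align*}
with equality only if $R_\infty$ is conditionally constant. Hence $\bar R+\bar S\ge2$. The supermartingale property gives $\E_1[\bar R+\bar S]\le2$. It follows that $\bar R=\bar S=1$, and then that $R_\infty=S_\infty=1$.

A positive supermartingale that starts at $1$ and converges to $1$ is constant. By (\ref{two}), $\Delta(t,Y^1(t))=0$ for all $t$. Since $Y^1(t)$ has full support for $t>0$, we conclude that $h^1=h^2$.

By Lemmas \ref{lem_cont} and \ref{lem_onto}, the map $h\mapsto\mu_h$ is now a continuous bijection between compact metric spaces. It is therefore a homeomorphism. A separated solution has $\pi\equiv q$, and (\ref{initial}) is the martingale property of $g(\pi)$. This proves (i).

For (ii), the sequence $h^{T_n,U_n}$ is precompact by Lemma \ref{lem_pde}. If a subsequence converges to $h$, then its spectra converge to $\mu_h$, by (\ref{hat}) and Lemma \ref{lem_cont}. Both implications now follow from injectivity. The gains converge because the slopes $h_y$ do.
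\hfill$\Box$\par

Given a turnpike $h$, the relations $xV_x=e^h$ and $V_t=-e^hg(h_y)$ define a solution of the HJB equation for all $t\ge0$. Theorem \ref{thm_main}(i) therefore also classifies the smooth increasing solutions of that equation with relative risk aversion in $[1-p_+,1-p_-]$, up to positive affine transformations.

Only the proof of injectivity used the control model. When $\nu$ is constant there is a shorter argument, which gives the following result.

\begin{theorem}\label{thm_law}
Let $J$ be any compact interval, and let $\Lambda\in C^{1,1}(J)$ satisfy $\Lambda''\ge\kappa>0$ almost everywhere. Consider the classical solutions $v:(-\infty,0]\times\R\to J$ of
\begin{align*}
\partial_sv+\partial_y\Lambda(v)=\partial_{yy}v,
\end{align*}
with the locally uniform topology. They form a space homeomorphic to $\cM(J)$. The measure assigned to $v$ is the law of $\lim_{t\to\infty}v(-t,Z(t))$, where
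\begin{align*}
dZ(t)=-\Lambda'\big(v(-t,Z(t))\big)dt+\sqrt2\,d\beta(t),\qquad Z(0)=0 .
\end{align*}
\end{theorem}

\begin{proof}
Take $\nu\equiv2$ and $g(p)=p$, and assume without loss that $\kappa\le2$. Then (\ref{struct}) holds. The relation $h_y(t,y)=v(-t,-y)$ identifies the solutions $v$ with $\cT(J)$, and $Z$ has the law of $-Y$. By Lemmas \ref{lem_cont} and \ref{lem_onto}, only injectivity remains.

Let $h^1,h^2$ have the same spectrum $\mu$, and put $\Delta=h^2-h^1$. Then
\begin{align*}
\cA_1\Delta=-\big[\Lambda(h^2_y)-\Lambda(h^1_y)-\Lambda'(h^1_y)\Delta_y\big]\le-\tfrac\kappa2\Delta_y^2 .
\end{align*}
Thus $\exp\{\frac\kappa2\Delta(t,Y^1(t))\}$ is a $\bP_1$-supermartingale. Likewise, $\exp\{-\frac\kappa2\Delta(t,Y^2(t))\}$ is a $\bP_2$-supermartingale. Both start at $1$. Lemma \ref{lem_bdry} applies, and Fatou's lemma gives
\begin{align*}
\int\big(e^{\kappa\psi/2}+e^{-\kappa\psi/2}\big)d\mu\le2 .
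\end{align*}
Hence $\psi=0$ almost everywhere. The first supermartingale is therefore constant, and $\Delta\equiv0$ as before.
\end{proof}

\section{Application in Dynamic Portfolio Selection}\label{se_app}

Consider a market with a safe rate $A\ge0$, excess returns $B$ and volatility matrix $D$, so that $C=0$. The state is wealth, and the gain is the vector of portfolio weights. Suppose that $0\in\K$. For example, $\K$ may prohibit short selling and borrowing. Given $DD^\top\succ0$, Assumption \ref{as_model} says that some allowed portfolio has a positive excess return. Taking $K=0$ in (\ref{proj}) and using (\ref{Lprime}), we find
\begin{align*}
\Lambda'(p)\ge A+\nu(p)/2>0 .
\end{align*}
The next theorem concerns a fixed utility and uses only this positivity.

\begin{theorem}\label{thm_fixed}
Let Assumption \ref{as_model} hold, and suppose that $\Lambda'>0$ on $J$.
\begin{itemize}
\item[(i)] Let $U$ satisfy Assumption \ref{as_U}, and let $q\in J$. Then $h^{T,U}\to qy-\Lambda(q)t$ locally uniformly as $T\to\infty$ if and only if
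\begin{align}
\lim_{x\to\infty}\frac{\log U'(x)}{\log x}=q-1 . \label{crit}
\end{align}
In that case the optimal portfolio weights converge locally uniformly to $K_q$.
\item[(ii)] There is a utility $U$ satisfying Assumption \ref{as_U} such that every element of $\cT(J)$ is the limit of $h^{T_n,U}$ for some sequence $T_n\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Condition (\ref{crit}) says that $\varphi(y)/y\to q$ as $y\to+\infty$. Write $h^{T,U}(T,\cdot)=\varphi-\alpha(T)$, which defines a continuous function $\alpha$. By It\^o's formula, (\ref{pde}) and (\ref{sde}),
\begin{align*}
\varphi(Y(T))-\alpha(T)=\int_0^T\big(\pi\Lambda'(\pi)-\Lambda(\pi)\big)dt+\int_0^T\pi\sqrt{\nu(\pi)}\,d\beta .
\end{align*}
Using (\ref{hat}), we obtain
\begin{align}
\frac{\alpha(T)}T=\frac{\varphi(T\Lambda'(\hat\pi))}T-\hat\pi\Lambda'(\hat\pi)+\Lambda(\hat\pi)+\epsilon_T,\qquad \|\epsilon_T\|_2\le \frac{L}{\sqrt T}. \label{hopf}
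\end{align}

Suppose first that $h^{T,U}$ converges to the separated solution. Then $\hat\pi\to q$ in probability, by Theorem \ref{thm_main}. Time homogeneity gives
\begin{align*}
\alpha(T+1)-\alpha(T)=-h^{T+1,U}(1,0)\to\Lambda(q),
\end{align*}
so $\alpha(T)/T\to\Lambda(q)$. As $\varphi$ is Lipschitz, (\ref{hopf}) yields $\varphi(T\Lambda'(q))/T\to q\Lambda'(q)$. This is (\ref{crit}).

Conversely, assume (\ref{crit}). Apply Lemma \ref{lem_two} to $h^1=qy-\Lambda(q)t$ and $h^2=h^{T,U}$. With $\bP_1$-probability at least $1/2$, both $R(T)$ and $S(T)$ are at most $4$. On that event, (\ref{two}) gives
\begin{align*}
\varphi(Y^1(T))-qY^1(T)+\Lambda(q)T-\alpha(T)\le L .
\end{align*}
Since $Y^1(T)/T\to\Lambda'(q)>0$, we get $\liminf\alpha(T)/T\ge\Lambda(q)$. On the other hand, by (\ref{crit}) and (\ref{hopf}), $\alpha(T)/T$ differs by a term tending to zero in probability from
\begin{align*}
\Lambda(\hat\pi)+(q-\hat\pi)\Lambda'(\hat\pi)\le\Lambda(q)-\tfrac\kappa2(\hat\pi-q)^2 .
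\end{align*}
Hence $\mu(T,U)\to\delta_q$, and Theorem \ref{thm_main}(ii) applies.

(ii) Let $I_T=[\Lambda'(p_-)T/2,\ 2\Lambda'(p_+)T]$. By (\ref{sde}), $\bP_h(Y(T)\notin I_T)\le L/T$ for every solution with horizon $T$. We first show that the spectrum depends, asymptotically, only on the terminal slope on $I_T$. The monotonicity argument is of the kind used in \cite{DRB,GKRX}.

Take a sequence of pairs of normalized solutions with horizon $T\to\infty$ such that $\Delta(T,\cdot)$ equals a constant $c_T$ on $I_T$. By symmetry we may assume $c_T\ge0$. Evaluate $R$ and $S$ at time $T$, and put $\Theta=(e^{-c_T}S-1)(R-1)$. Since $\E_1[RS]=1$,
\begin{align*}
\E_1\Theta=e^{-c_T}(1-\E_1S)+(1-\E_1R)\ge0 .
\end{align*}
If $Y^i(T)\in I_T$ for $i=1$ or $i=2$, then (\ref{two}) gives $e^{-c_T}S=R^{-\gamma_i}$. In that case
\begin{align*}
\Theta\le-(1-R^{\,p_+-1})(R-1)\le0 .
\end{align*}
On the remaining event we use $\Theta\le RS+1$. That event contributes at most
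\begin{align*}
\bP_2(Y^2(T)\notin I_T)+\bP_1(Y^1(T)\notin I_T)\le L/T
\end{align*}
to $\E_1\Theta$. It follows that $R\to1$ and $e^{-c_T}S\to1$ in $\bP_1$-probability. Since $\E_1S\le1$, we have $c_T\to0$. Thus the density $RS$ tends to $1$ in probability, and hence in mean. Also $Y^2(T)-Y^1(T)\to0$ in probability. The two sequences of spectra therefore have the same weak limits along any subsequence.

Now choose a sequence $h^n\in\cT(J)$ that has every turnpike as a limit point. Choose $T_n\to\infty$ so that the intervals $I_{T_n}$ are disjoint. Define $U$ by setting $\varphi'=h^n_y(T_n,\cdot)$ on $I_{T_n}$, and $\varphi'=p_-$ elsewhere.

Suppose that $h^n\to h$ along a subsequence. By Theorem \ref{thm_main}(ii), the spectra of the restrictions of $h^n$ to $[0,T_n]$ converge to $\mu_h$. By the comparison just proved, so do the spectra $\mu(T_n,U)$. Theorem \ref{thm_main}(ii) then gives $h^{T_n,U}\to h$.
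\end{proof}

Condition (\ref{crit}) is strictly weaker than regular variation. For example, it holds for $U'(x)=x^{q-1}\exp\{\varepsilon\sin\log x\}$ with $0<\varepsilon<1-q$, which is not regularly varying.

\section{Illustrative Examples}\label{se_ex}

\begin{example}\upshape
Let $\K$ be a single point. Then $\nu$ is constant, $\Lambda$ is quadratic, and $e^h$ solves a linear heat equation. For $\mu\in\cM(J)$, put
\begin{align*}
h(t,y)=\log\int_Je^{qy-\Lambda(q)t}\,\mu(dq).
\end{align*}
Under $\bP_h$, the process $Y$ is a Brownian motion with variance $\nu$ and drift $\Lambda'(q)$, where $q$ is drawn from $\mu$. Hence $\mu_h=\mu$. In this case Theorem \ref{thm_main}(i) is Widder's theorem for compactly supported measures.
\end{example}

\begin{example}\upshape
For any $\K$ satisfying Assumption \ref{as_model}, the turnpikes with two atoms $q_1<q_2$ can be found by quadrature. Let $\chi(p)=\chi(0)+cp$ be the chord of $\Lambda$ through $q_1$ and $q_2$. Solve
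\begin{align*}
\tfrac12\nu(P)P'=\chi(P)-\Lambda(P),\qquad P(0)\in(q_1,q_2).
\end{align*}
Then $h(t,y)=\int_0^{y-ct}P(z)\,dz-\chi(0)t$ solves (\ref{pde}). By the second limit in (\ref{slope}), its spectrum is carried by $\{q_1,q_2\}$. The weights follow from (\ref{initial}) with $p=P(0)$.

Take two stocks with $A=0$, $C=0$, $B=(0.12,\,0.08)^\top$ and $D=0.2\,\mathbf I$. Let $\K=\{K\ge0:K_1+K_2\le1\}$. With $\gamma=1-p$,
\begin{align*}
K_p=\begin{cases}
\big(\frac12+\frac1{2\gamma},\ \frac12-\frac1{2\gamma}\big)^\top & \text{if }1\le\gamma\le5,\\[2pt]
\big(\frac3\gamma,\ \frac2\gamma\big)^\top & \text{if }\gamma\ge5 .
\end{cases}
\end{align*}
At $\gamma=2,5,10$, the values of $g$ are $0.085$, $0.052$ and $0.026$. Consider the spectrum with mass $26/59$ at $\gamma=2$ and mass $33/59$ at $\gamma=10$. By (\ref{initial}), its turnpike starts at $\gamma=5$, with weights $(0.6,\,0.4)$.

The two separated policies hold $(0.75,\,0.25)$ and $(0.3,\,0.2)$. Any division of wealth between them puts at most $25\%$ in the second stock. Thus the spectrum determines the turnpike, but the turnpike is not a mixture of the separated policies in its spectrum.
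\end{example}

\section{Conclusion}\label{se_con}

For constant nondegenerate coefficients, convex gain constraints and relative risk aversion in a compact subinterval of $(0,\infty)$, the long-horizon limits of the positive scalar-state model are classified by probability measures. State separation accounts for the point masses. Every other turnpike approaches a randomly selected separated policy under the value-weighted probability, and the law of that selection determines the whole feedback.

Two restrictions remain. Our estimates need the bounds on risk aversion, so they do not cover pure partial moments or the mean-variance criterion. The uniqueness proof uses the fact that space-time is a plane, so a model with stochastic factors would need a substitute for Lemma \ref{lem_bdry}.

\end{document}
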